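# CONVERGENCE RATES OF THE PÓLYA URN GIBBS SAMPLER FOR COHERENT SYSTEMS UNDER THE AUTOPSY MODEL

Claude

*Autonomous unpublished manuscript*

We study the Gibbs sampler of Doss, Huffer and Lawson for autopsy data with distinct failure times $T_1<\dots<T_n$. They proved uniform ergodicity, at an unspecified rate, for parallel systems of two components. We first treat arbitrary coherent systems, with mixtures of Dirichlet priors whose precision is bounded away from $0$ and $\infty$ and whose center is a one-parameter family of positive continuous densities with monotone likelihood ratio. Such a prior gives a geometrically ergodic sampler for all systems and all data if and only if two lifelengths from the parametric model have both tail dependence coefficients less than 1. Uniform ergodicity can fail. We then give polynomial mixing bounds for parallel systems of any order $m$ with unmixed Dirichlet priors. If the components share a parameter measure $\alpha$, and $\alpha(T_1)\ge n^{-(1-1/m)}$, the mixing time is $n^{1-1/m}/\alpha(T_1)$ cycles up to logarithmic factors. With mixed priors it can be exponential in $n$.

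## 1. Introduction and summary

Suppose that $n$ copies of a coherent system with $m$ independent components are run to failure. For each copy we learn the failure time and which components are dead, but not when they died. This is the autopsy model of Meilijson (1981). Doss, Huffer and Lawson (1997), henceforth DHL, put a mixture of Dirichlet priors on the lifelength distribution of each component. Their Gibbs sampler updates the mixing parameters and then the unobserved lifelengths, one system at a time.

Theorem 1 of DHL concerns a parallel system of order 2. Under regularity conditions, the distance to the posterior after $t\ge2$ cycles is below $e^{-\lambda t}$ for some $\lambda>0$, whatever the starting state. Two questions remain.

The first concerns other systems. A component that outlives its system has an unbounded lifelength, so the compactness used in the proof is lost. For general systems with mixed priors, DHL obtain convergence without a rate (their Section 2.4.2). Our Theorem 1 gives a necessary and sufficient condition for a geometric rate to hold for all systems and data. It assumes a one-parameter centering family with monotone likelihood ratio, and a precision bounded away from $0$ and $\infty$. The condition holds for exponential, Weibull, gamma, lognormal and log-logistic families of known shape with the usual priors on the scale. It fails for some priors that DHL allow. Geometric ergodicity cannot be strengthened to uniform ergodicity, even for the exponential/gamma prior of their data analysis.

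The second question concerns $\lambda$. Each of the $2n$ system updates in the coupling of DHL contributes a factor $O(1/n)$, so their proof guarantees convergence only after a superexponential number of cycles. For parallel systems with unmixed priors, Theorem 2 gives a bound that is polynomial in $n$ and in the reciprocal of the prior mass below $T_1$. For identical priors it determines the mixing time up to logarithms, provided that this mass is at least $n^{-(1-1/m)}$.

Section 2.1 describes the algorithm, and Sections 2.2 and 2.3 contain the two theorems. Section 3 treats the exponential/gamma prior and shows that Theorem 2 does not extend to mixed priors. We do not obtain polynomial bounds for systems other than parallel ones, and Theorem 1 does not cover an unknown shape parameter.

We close this section with related work. Samplers for censored data under these priors were developed by Doss (1994) and Doss and Huffer (2003). Petrone, Roberts and Rosenthal (1999) proved uniform ergodicity of related samplers for Dirichlet process mixtures. Papaspiliopoulos and Roberts (2008) showed how tails govern the stability of Gibbs samplers in parametric hierarchical models. Khare and Zhou (2009) found rates for Pólya urn chains with a fixed population size. We know of no rate for the autopsy sampler beyond those of DHL.

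Several of our tools are borrowed. Lemma 1(a) is the projection inequality of Badea, Grivaux and Müller (2011), applied to Gibbs samplers by Chlebicka, Łatuszyński and Miasojedow (2025). We also use state space decomposition [Madras and Randall (2002)], the Cheeger argument of Lawler and Sokal (1988), and lines of descent [Griffiths (1980)]. The product form of the posterior in Section 2.3 mirrors that of Susarla and Van Ryzin (1976) for right censoring.

## 2. The algorithm and its convergence

### 2.1. Setup and preliminary results

Label the systems so that $0<T_1<\dots<T_n$. Let $D_i$ be the set of dead components of system $i$. Let $K_i\subset D_i$ be the nonempty set of those whose repair alone would restart it.

Component $j$ has prior $\int\mathscr D_{\alpha_{j\theta}}\,\nu_j(d\theta)$. Here $\alpha_{j\theta}=M_{j\theta}H_{j\theta}$, $H_{j\theta}$ is a distribution on $(0,\infty)$, and $\theta$ ranges over a Borel subset $\Theta_j$ of a Euclidean space. We drop $j$ when discussing one component, identify measures with their distribution functions, and write $\bar H=1-H$. Every prior is assumed to satisfy the following.

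**(A)** $M_\theta$ is bounded away from $0$ and $\infty$. The density $h_\theta$ of $H_\theta$ is positive and continuous on $(0,\infty)$, and $\int\prod_{r\le k}h_\theta(z_r)\,\nu(d\theta)<\infty$ for all $k$ and all $z_1,\dots,z_k>0$.

The lifelengths form an array $x=(x_{ij})$, with a row for each system and a column for each component. Call it *admissible* if there are *causes* $\sigma_i\in K_i$ such that:

- $x_{i\sigma_i}=T_i$, and $T_i$ occurs in no other column;
- $0<x_{ij}<T_i$ for $j\in D_i\setminus\{\sigma_i\}$, and $x_{ij}>T_i$ for $j\notin D_i$.

A value that is not one of the $T_i$ is *free*. A state is a pair $s=(\theta,x)$ with $\theta=(\theta_1,\dots,\theta_m)$ and $x$ admissible. These states carry the posterior, and the chain never leaves them. (DHL also allow inadmissible starting arrays; we do not.)

Give a column with distinct values $z_1,\dots,z_k$ and multiplicities $n_1,\dots,n_k$ the weight

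$$
\frac{\Gamma(M_\theta)}{\Gamma(M_\theta+n)}\prod_{r=1}^k(n_r-1)!\,M_\theta h_\theta(z_r).\tag{2.1}
$$

On each pattern of causes and ties, the posterior $\pi$ has density proportional to the product of the column weights. The dominating measure is $\bigotimes_j\nu_j$ times Lebesgue measure for the distinct free values.

A cycle first draws $\theta$ given $x$. It then draws each row given the rest of the state, in any fixed order. To update row $i$, put $\beta_j=\alpha_{j\theta_j}+\sum_{l\ne i}\delta_{x_{lj}}$. If $T_i$ occurs in another row, $\sigma_i$ is kept. Otherwise $\sigma_i=j\in K_i$ is chosen with probability proportional to $\alpha'_{j\theta_j}(T_i)/\beta_j((0,T_i))$. The remaining entries are drawn independently from the $\beta_j$, conditioned on $(0,T_i)$ or $(T_i,\infty)$ as the data require. A draw from the continuous part of $\beta_j$ is called *fresh*.

Let $P$ be the kernel of one cycle, and set

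$$
d(t)=\sup_s\|P^t(s,\cdot)-\pi\|_{TV},\qquad \tau=\min\{t:d(t)\le1/4\}.
$$

The chain is *geometrically ergodic* if, for some $\lambda>0$, $\|P^t(s,\cdot)-\pi\|_{TV}\le C(s)e^{-\lambda t}$ for $\pi$-almost every $s$. For a Markov kernel $Q$, $\|Q\|$ denotes its norm on the mean-zero functions in $L^2$ of its stationary law.

For a $\phi$-irreducible aperiodic chain on a countably generated space, $\|Q\|<1$ implies geometric ergodicity, and the converse holds if the chain is reversible [Gallegos-Herrada, Ledvinka and Rosenthal (2024), Theorem 1].

**LEMMA 1.** *(a) Let $Q=E_k\cdots E_1$ be a product of conditional expectations, and let $\mathcal E(f)=\sum_i\|f-E_if\|^2$. Then*

$$
(1-\|Q\|)^2\operatorname{Var}f\le k\,\mathcal E(f),\qquad \mathcal E(f)\le k^2(\|f\|^2-\|Qf\|^2).
$$

*(b) If $Q(s,\cdot)\ge\varepsilon\phi$ for all $s$ and some probability measure $\phi$, then $\|Q\|^2\le1-\varepsilon$.*

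**PROOF.** The first inequality follows from $\|f-Qf\|\le\sum_i\|f-E_if\|$. For the second, put $f_0=f$ and $f_i=E_if_{i-1}$. Then

$$
\|f-E_if\|^2\le\|f-f_i\|^2\le k\sum_l\|f_l-f_{l-1}\|^2=k(\|f\|^2-\|Qf\|^2).
$$

For (b), write $Q=\varepsilon\phi+(1-\varepsilon)R$. Then $\operatorname{Var}(Qf)\le(1-\varepsilon)^2E[R(f^2)]\le(1-\varepsilon)\|f\|^2$. □

### 2.2. Geometric ergodicity for arbitrary systems

Consider the monotone likelihood ratio condition

**(M)** $\Theta\subset\mathbb R$, and $h_{\theta'}/h_\theta$ is nondecreasing whenever $\theta<\theta'$.

Let $\theta\sim\nu$, and given $\theta$ let $Z,Z'$ be independent with law $H_\theta$. Their tail dependence coefficients are

$$
\chi^+=\limsup_{z\to\infty}\Pr(Z'>z\mid Z>z),\qquad \chi^-=\limsup_{z\to0}\Pr(Z'<z\mid Z<z).
$$

**THEOREM 1.** *Suppose that the prior of every component satisfies (A) and (M).*

*(a) If $\chi_j^+<1$ and $\chi_j^-<1$ for all $j$, then for every coherent structure, every $n$ and every data set with distinct failure times, $\|P\|<1$ and the chain is geometrically ergodic.*

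*(b) Let $n=1$. If $\chi_j^+=1$ for some $j\notin D_1$, or $\chi_j^-=1$ for some $j\in D_1\setminus K_1$, then the chain is not geometrically ergodic.*

Both positions in (b) occur in the system with lifelength $\min\{\max(X_1,X_2),X_3\}$ when $D_1=\{1,3\}$. Hence a prior of this class gives geometric ergodicity for all systems and data exactly when $\chi^+<1$ and $\chi^-<1$.

The difficulty is that an extreme lifelength and an extreme $\theta$ can sustain each other. However, all the lifelengths beyond $T_n$ in a column merge into one value with probability bounded below. This reduces the problem to a single censored observation. The reduction does not use (M), so we state it separately.

Fix the data and a component. Call $\Omega\subset\Theta$ *good* if $\nu(\Omega)>0$ and there are

- an interval $J\in\{\varnothing,(0,T_1),(T_n,\infty)\}$,
- a set $\Omega_0\subset\Omega$ and a positive function $h_*$ with $h_\theta\ge h_*$ for $\theta\in\Omega_0$,
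- a number $\delta>0$,

with the following property. For every $w(\theta)=\prod_{r\le k}h_\theta(y_r)$ with $0\le k\le n$ and all $y_r\notin J$, the probability measure $\nu_w\propto1_\Omega w\,\nu$ satisfies:

**(G1)** $\nu_w(\Omega_0)\ge\delta$.

**(G2)** If $J\ne\varnothing$, then $H_\theta(J)\ge\delta$ on $\Omega$. Moreover, for $\theta\sim\nu_w$ and $Z\sim H_\theta(\cdot\mid J)$, we have $E\operatorname{Var}(g(\theta)\mid Z)\ge\delta\operatorname{Var}g(\theta)$ for all square integrable $g$.

**PROPOSITION 1.** *Assume (A). If each $\Theta_j$ is, up to a null set, a finite disjoint union of good sets, then $\|P\|<1$ and the chain is geometrically ergodic.*

In this subsection, $\lesssim$ hides constants that depend only on the data and the priors.

**PROOF OF PROPOSITION 1.** After a cycle of fresh draws, each $T_i$ occurs only once. A second such cycle can produce any causes, parameters and free values. So for $t\ge2$, $P^t(s,\cdot)$ dominates a measure equivalent to the restriction of $\pi$ to arrays without ties. The chain is therefore irreducible and aperiodic. By Lemma 1(a), it remains to prove

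$$
\operatorname{Var}f\lesssim\mathcal E(f),\tag{2.2}
$$

where $\mathcal E$ is formed from the $n+1$ updates.

Cut the state space into finitely many pieces by fixing $\sigma$ and the good set containing each $\theta_j$. It suffices to prove (2.2) for $\pi$ conditioned on each piece. Indeed, conditioning on a piece $A$ multiplies $\mathcal E(f)$ by at most $1/\pi(A)$. If $g$ is the average of $f$ over the current piece, we then get $\|f-g\|^2\lesssim\mathcal E(f)$, and hence $\mathcal E(g)\lesssim\mathcal E(f)$. A function of the piece with $\mathcal E=0$ is constant, because the law of $\theta$ given $x$ is equivalent to the prior and the causes can be changed freely at arrays without ties. Functions of the piece form a finite-dimensional space, so $\operatorname{Var}g\lesssim\mathcal E(g)$. This gives (2.2).

On a piece, the pairs ($\theta_j$, column $j$) are independent. The Efron–Stein inequality bounds the variance by the sum of the expected conditional variances over these pairs. Also, resampling fewer coordinates decreases the expected conditional variance. We may therefore work with one column.

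From now on, $(\theta,x)$ is one such pair, with $\theta\in\Omega$. Each $x_i$ is confined to a set $A_i$, which is $\{T_i\}$, $(0,T_i)$ or $(T_i,\infty)$, and

$$
\mathcal E(f)=E\operatorname{Var}(f\mid x)+\sum_iE\operatorname{Var}(f\mid\theta,x_{-i}).
$$

Let $Y$ be $x$ with every entry in $J$ replaced by a symbol $*$. We establish three facts below.

**FACT 1.** There is a number $b=b(f)$ with $E[(f-b)^2;\theta\in\Omega_0]\lesssim\mathcal E(f)$.

**FACT 2.** $\Pr(\theta\in\Omega_0\mid Y)$ is bounded away from $0$.

**FACT 3.** $E\operatorname{Var}(f\mid Y)\lesssim\mathcal E(f)$.

With $\bar f=E(f\mid Y)$, these give

$$
E(\bar f-b)^2\lesssim E[(\bar f-b)^2;\theta\in\Omega_0]\lesssim\mathcal E(f).
$$

Together with Fact 3, this proves (2.2).

*Details of the proof.* Put $u(x)=E(f\mid x)$.

For Fact 1, fix $\theta\in\Omega_0$ and update the censored entries in turn. The paths on which all draws are fresh have density at least a constant times $\prod h_*(x_i)$. So this sweep dominates $\varepsilon\phi$, where $\varepsilon>0$ and the probability measure $\phi$ do not depend on $\theta\in\Omega_0$. Lemma 1 gives $E[\operatorname{Var}(f\mid\theta);\theta\in\Omega_0]\lesssim\mathcal E(f)$. By stationarity, the law of $x$ given $\theta$ also dominates $\varepsilon\phi$. With $v=E(f\mid\theta)$ and $b=\int u\,d\phi$, we obtain

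$$
\varepsilon(v(\theta)-b)^2\le E[(v-u)^2\mid\theta]\le2\operatorname{Var}(f\mid\theta)+2E[(f-u)^2\mid\theta].
$$

Integrating over $\Omega_0$ proves Fact 1.

Let $B$ be the set of starred indices. Any $A_i$ that meets $J$ contains $J$. Hence, given $(\theta,Y)$, the entries $(x_i)_{i\in B}$ form a Pólya sequence with parameter $\alpha_\theta|_J$. Let $w$ be the product of $h_\theta$ over the $k$ distinct unstarred values. By (2.1), the law of $\theta$ given $Y$ is proportional to

$$
\nu_w(d\theta)\,\frac{\Gamma(M_\theta)M_\theta^k}{\Gamma(M_\theta+n)}\prod_{r=0}^{|B|-1}(\alpha_\theta(J)+r).
$$

By (A) and (G2), this law is within constant factors of $\nu_w$. Fact 2 now follows from (G1).

For Fact 3, put $g=E(f\mid\theta,Y)$. Given $(\theta,Y)$, a sweep through $B$ consists of fresh draws from $H_\theta(\cdot\mid J)$ with probability bounded below. Lemma 1 gives $E(f-g)^2\lesssim\mathcal E(f)$, and so $E(g-u)^2\lesssim\mathcal E(f)$. It remains to show that

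$$
\operatorname{Var}(g\mid Y)\lesssim E[(g-u)^2\mid Y].
$$

If $B$ is empty, then $Y=x$ and this is immediate. Otherwise, given $(\theta,Y)$, all starred entries coincide with probability bounded below, and their common value then has law $H_\theta(\cdot\mid J)$. Let $x(z)$ be $Y$ with each star replaced by $z$. By (G2),

$$
\operatorname{Var}(g\mid Y)\lesssim\operatorname{Var}_{\nu_w}g\lesssim\iint\{g(\theta)-u(x(z))\}^2H_\theta(dz\mid J)\,\nu_w(d\theta)\lesssim E[(g-u)^2\mid Y].\qquad□
$$

**PROOF OF THEOREM 1.** (a) Fix $\theta_0\in\Theta$, split $\Theta$ at $\theta_0$, and discard a part if it is null. We show that the upper part $\Omega$ is good with $J=(T,\infty)$, where $T=T_n$. The lower part is handled by applying the same argument to $1/Z$ and $-\theta$.

Under (M), $H_\theta$ conditioned on any interval is stochastically increasing in $\theta$, and the hazard $r_\theta=h_\theta/\bar H_\theta$ is nonincreasing in $\theta$. In particular $H_\theta(J)\ge\eta:=\bar H_{\theta_0}(T)>0$ on $\Omega$. Choose $\theta_1\in\Omega$ such that $\Omega_0=\Omega\cap(-\infty,\theta_1]$ has positive mass, and take $h_*=r_{\theta_1}\bar H_{\theta_0}$.

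For $y\le T$ and $\theta\in\Omega$, we have $\eta r_\theta(y)\le h_\theta(y)\le r_\theta(y)$. Conditions (G1) and (G2) survive reweighting by a function bounded away from $0$ and $\infty$, with a smaller $\delta$. We may therefore replace $w$ by the nonincreasing function $\prod_r r_\theta(y_r)$. Then $\nu_w(\Omega_0)\ge\nu(\Omega_0)/\nu(\Omega)$, which is (G1).

Let $\theta\sim\nu_w$, and let $Z_1,Z_2$ be conditionally independent with survival function $G_\theta(z)=\bar H_\theta(z)/\bar H_\theta(T)$, $z>T$. We claim that, for some $\kappa>0$ independent of $w$ and $z$,

$$
\Pr(Z_1>z,\ Z_2\le z)\ge\kappa\min\{\Pr(Z_1>z),\Pr(Z_1\le z)\}.\tag{2.3}
$$

Since $\chi^+<1$, there is $z_0\ge2T$ such that

$$
\int_\Theta\bar H_\theta(z)\,d\nu\lesssim\int_\Theta\bar H_\theta(z)H_\theta(z)\,d\nu\qquad(z\ge z_0).
$$

On the right, the integral outside $\Omega$ is at most $\bar H_{\theta_0}(z)$, while the integral over $\Omega_0$ is at least $\nu(\Omega_0)\bar H_{\theta_0}(z)H_{\theta_1}(T)$. So we may integrate over $\Omega$ on both sides. On $\Omega$ we have $\bar H_\theta\le G_\theta\le\bar H_\theta/\eta$. Stochastic monotonicity on $(0,z]$ also gives

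$$
1-G_\theta(z)\ge H_\theta((T,z])\ge H_\theta(z)\,H_{\theta_0}((T,2T]).
$$

Thus $\int_\Omega G_\theta(z)\,d\nu\lesssim\int_\Omega G_\theta(z)(1-G_\theta(z))\,d\nu$. Both $w$ and $1-G_\theta(z)$ are nonincreasing in $\theta$, so Chebyshev's association inequality yields

$$
\Pr(Z_2\le z\mid Z_1>z)=\frac{\int_\Omega wG(1-G)\,d\nu}{\int_\Omega wG\,d\nu}\ge\frac{\int_\Omega G(1-G)\,d\nu}{\int_\Omega G\,d\nu}.
$$

This proves (2.3) for $z\ge z_0$. For $T<z<z_0$, use $\Pr(Z_1>z\mid Z_2\le z)\ge\bar H_{\theta_0}(z_0)$.

We finish with Cheeger's argument. Let $f$ be bounded and nondecreasing with median $0$, and put $F=f|f|$. Apply (2.3) to the level sets of $F$, and then the Cauchy–Schwarz inequality:

$$
2\kappa\|f\|^2\le E|F(Z_1)-F(Z_2)|\le2\|f\|\,\{E(f(Z_1)-f(Z_2))^2\}^{1/2}.
$$

Let $Q$ be the kernel from $Z_1$ to $Z_2$, a positive self-adjoint contraction. For centered, bounded, nondecreasing $f$ it follows that

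$$
\|Qf\|^2\le\langle f,Qf\rangle\le(1-\kappa^2/2)\|f\|^2.
$$

By (M), $Q$ preserves this class of functions, so the bound can be iterated. The class spans a dense subspace of the mean-zero functions, and the spectral theorem gives $\|Q\|^2\le1-\kappa^2/2$. Since $\|Q\|$ is the squared maximal correlation between $\theta$ and $Z_1$, (G2) holds. Proposition 1 now applies.

(b) Suppose that $j\notin D_1$; the other case is symmetric. The pair $(\theta_j,x_{1j})$ evolves by itself, as the two-variable Gibbs sampler for $(\theta,Z)$ conditioned on $Z>T_1$. Its second coordinate is a reversible chain. In stationarity, given that this coordinate exceeds $z>T_1$, it remains above $z$ with probability

$$
\frac{\int\bar H_\theta(z)^2/\bar H_\theta(T_1)\,d\nu}{\int\bar H_\theta(z)\,d\nu}\ge\Pr(Z'>z\mid Z>z).
$$

If $\chi_j^+=1$, the centered indicators of $(z,\infty)$ show that this chain has norm 1. It is not geometrically ergodic, and so neither is the full chain. □

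**COROLLARY 1.** *Suppose that each component satisfies (A), and that $H_\theta$ is the law of $e^{\theta+W}$, where $W$ has a positive log-concave density on $\mathbb R$. If each $\nu_j$ has a log-concave density, the conclusion of Theorem 1(a) holds.*

**PROOF.** Log-concave location families satisfy (M). The function $S(y)=\Pr(\theta+W>y)$ is positive and log-concave, so $S(y+1)\le\kappa S(y)$ for some $\kappa<1$ and all large $y$. Choose $b$ with $\Pr(W>-b)\ge1/2$, and an integer $k$ with $\kappa^k\le1/4$. For large $y$,

$$
\Pr(\theta>y+b+k)\le2S(y+k)\le S(y)/2.
$$

Hence $\Pr(Z'\le e^y\mid Z>e^y)\ge\frac12\Pr(W\le-b-k)>0$, so $\chi^+<1$. The lower tail is symmetric. □

This covers the five families named in Section 1, with a gamma, inverse gamma or lognormal prior on the scale.

For an example of failure, take the exponential family with constant $M_\theta$, and give its rate a density proportional to $1/(\theta\log^2\theta)$ on $(0,1/2)$. This prior meets the conditions of DHL's theorem. But $\Pr(Z>z)\sim c/\log z$ and $\Pr(Z>z,Z'>z)=\Pr(Z>2z)$, so $\chi^+=1$.

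### 2.3. Mixing times for parallel systems

Now let $D_i=K_i=\{1,\dots,m\}$, with $m,n\ge2$. Give component $j$ the unmixed prior $\mathscr D_{\alpha_j}$, of total mass at most $M$. Define

$$
a=\min_j\alpha_j(T_1),\qquad a_{kj}=\alpha_j(T_k)+k-1,\qquad p_{kj}=\frac{\alpha_j'(T_k)/a_{kj}}{\sum_l\alpha_l'(T_k)/a_{kl}},
$$

$$
\gamma_{kj}=\frac{1-p_{kj}}{a_{kj}},\qquad \rho=\max_j\prod_{k=2}^n(1+\gamma_{kj}).
$$

Since $\gamma_{kj}\le1/(k-1)$, we have $1\le\rho\le n$. In this subsection, $c$ and $C$ are positive constants depending only on $m$ and $M$.

**THEOREM 2.** *For a parallel system with unmixed priors satisfying (A), distinct failure times and any scan order, the following hold.*

*(a) With $r=1+n/a$,*

$$
d(t)\le4n(mn+\sqrt r)\exp\Big\{-\frac{t}{6r(3+\log n)}\Big\}.
$$

*(b) $\tau\le C(\rho/a)\log^4(n+1/a)$.*

*(c) If $\alpha_1=\dots=\alpha_m$, then $cn^{1-1/m}\le\rho\le Cn^{1-1/m}$, and*

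$$
\tau\ge c\min\Big\{\rho^2,\frac{\rho}{a\log n}\Big\}.
$$

For identical priors with $a\ge n^{-(1-1/m)}$, parts (b) and (c) agree up to logarithms. For instance, suppose that $\alpha'$ and the true component densities have positive finite limits at $0$. Then $a$ is of order $n^{-1/m}$, and $\tau=n^{1+o(1)}$ in probability.

We need a sequential description of $\pi$. Adding row $k$ to rows $1,\dots,k-1$, with cause $j$, multiplies the total weight (2.1) by a constant times $\alpha'_j(T_k)\prod_{l\ne j}a_{kl}$. This factor does not depend on the earlier rows, because all their entries are below $T_k$. So $\pi$ can be generated row by row, taking $\sigma_k=j$ with probability $p_{kj}$ independently of the past, and then, independently,

$$
x_{kj}\sim\Big(\alpha_j|_{(0,T_k)}+\sum_{i<k}\delta_{x_{ij}}\Big)\Big/a_{kj}\qquad(j\ne\sigma_k).\tag{2.4}
$$

The proof examines the chain from the largest lifelengths downward. Given what happens above a level, the entries at that level form an urn whose membership changes with time. We first study such urns.

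Let $\xi$ be a measure of mass $g$ on a set of colors. An *urn process* is driven by a deterministic sequence of deletions and insertions. An individual inserted into a population of size $N'$ copies the color of each present individual with probability $1/(N'+g)$, and otherwise draws from $\xi/g$. The *Pólya law* is the law of a Pólya sequence with parameter $\xi$. By exchangeability, both operations preserve it, and each is the time reversal of the other. A *round* is a sequence of operations that deletes everyone present at its start.

**LEMMA 2.** *Suppose that the population size never exceeds $N\ge1$.*

*(a) After $t$ rounds from any coloring, the distance to the Pólya law is at most $N\{N/(N+g)\}^t$.*

*(b) Let $\xi=\delta_1+b\delta_0$ with $b>0$. Let $A$ be the operator by which one round transforms densities with respect to the Pólya law, and let $\mathbf 0$ be the all-zero coloring. Then*

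$$
E(f-f(\mathbf 0))^2\le(1+N/b)(3+\log N)(\|f\|^2-\|Af\|^2).
$$

**PROOF.** (a) Trace the color of a final individual backward. Its line meets an insertion in every round, and at each one it ends in a draw from $\xi/g$ with probability at least $g/(N+g)$. If all lines end, the final colors do not depend on the initial ones. Couple with a process started from the Pólya law.

(b) The kernel $Q=A^*A$ runs the round and then its reversal, which is also a round. Put $\Delta=\langle f,(I-Q)f\rangle=\|f\|^2-\|Af\|^2$. By (a), the eigenvalues of $Q$ on mean-zero functions are at most $N/(N+b+1)$. Hence $\operatorname{Var}f\le(1+N/b)\Delta$.

Let $N_0$ be the initial population size. Trace all $N_0$ lines backward through $t$ applications of $Q$, and let $L_t$ be the number that remain. Suppose there are $\ell$ lines and one of them meets an insertion. It merges with another line, ends in color 0, or ends in color 1, with probabilities

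$$
\frac{\ell-1}{N'+b+1},\qquad\frac b{N'+b+1},\qquad\frac1{N'+b+1}.
$$

Otherwise it continues. All three kinds of loss leave the same set of lines. So, given the evolution of that set, the loss from $\ell$ lines is of the third kind with probability $1/(\ell+b)$, independently over $\ell$. Therefore

$$
Q^t(\mathbf 0,\mathbf 0)=E\prod_{\ell=L_t+1}^{N_0}\frac{\ell-1+b}{\ell+b}=\frac{b+EL_t}{b+N_0}.
$$

The Pólya probability of $\mathbf 0$ is $b/(b+N_0)$. Thus $e=(1+N_0/b)1_{\mathbf 0}-1$ has mean zero, $\langle f,e\rangle=f(\mathbf 0)-Ef$, and $\langle e,Q^te\rangle=EL_t/b$.

Each line surviving the $t$th application meets an insertion during it, so $\sum_{t\ge1}L_t$ is at most the total number of meetings. Since $N'\le N-1$, the expected number of meetings while there are $\ell$ lines is at most $(N+b)/(\ell+b)$. Hence

$$
\langle e,(I-Q)^{-1}e\rangle=\frac1b\sum_{t\ge0}EL_t\le\frac{N+(N+b)(1+\log N)}b\le(1+N/b)(2+\log N).
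$$

By Cauchy–Schwarz, $(f(\mathbf 0)-Ef)^2\le(1+N/b)(2+\log N)\Delta$. Adding the variance bound completes the proof. □

**PROOF OF THEOREM 2.** Put $T_0=0$, and consider the intervals

$$
(0,T_n]\supset(0,T_n)\supset(0,T_{n-1}]\supset\dots\supset(0,T_1]\supset(0,T_1)\supset(0,T_0]=\varnothing.
$$

For $L$ in this list, let $x^L$ be $x$ with all entries in $L$ replaced by $*$. If $L=(0,T_k]$, let $U_j$ be the set of rows $i>k$ with $x_{ij}\in L$. If $L=(0,T_k)$, use the rows $i\ge k$. Put

$$
R=r(3+\log n),\qquad \epsilon(t,r)=2(mn+\sqrt r)e^{-t/(6R)},
$$

where now $r\ge1$ is arbitrary. The following two facts are proved at the end.

**FACT 4.** Under each row update, the law of the new $x^L$ depends only on the old $x^L$.

**FACT 5.** Let $L\supset L'$ be consecutive in the list, and let $T_k$ be the right endpoint of $L$. There is a kernel $\Lambda_L$ from $x^L$ to $x^{L'}$ with the following property. Start anywhere, and condition on the path of $x^L$ during $t$ cycles. Suppose that along this path

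$$
1+|U_j|/a_{kj}\le r\quad\text{for all }j.\tag{2.5}
$$

Then the final $x^{L'}$ has law within $\epsilon(t,r)$ of $\Lambda_L$ evaluated at the final $x^L$.

Condition (2.5) always holds with $r=1+n/a$. Starting from $\pi$ and letting $t\to\infty$, we see that $\Lambda_L$ is the conditional law of $x^{L'}$ given $x^L$ under $\pi$.

Let $d_k(t)$ be the worst-case distance to stationarity of $x^{(0,T_k]}$. Then $d_n=0$ and $d_0=d$, and each $d_k$ is nonincreasing by Fact 4. Fix $k'<k$. Let $G$ be an event, determined by the path of $x^{(0,T_k]}$ from cycle $t_0$ to cycle $t_0+t$, on which (2.5) holds at all steps from $(0,T_k]$ down to $(0,T_{k'}]$. Condition on that path and apply Fact 5 to each of these steps, of which there are at most $2n$. The triangle inequality gives

$$
d_{k'}(t_0+t)\le d_k(t_0+t)+\sup_s\Pr\nolimits_s(G^c)+2n\,\epsilon(t,r).\tag{2.6}
$$

*Part (a).* Take $k=n$, $k'=0$, $t_0=0$ and $r=1+n/a$ in (2.6).

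*Part (b).* Let $B_{kj}=\alpha_j(T_k)+\#\{i:x_{ij}\le T_k\}$. In the construction (2.4), this quantity equals $b=\alpha_j(T_k)+k$ after row $k$. When its current value is $B$, row $l>k$ increases it by one with probability $\gamma_{lj}B$. For an integer $q\ge1$, row $l$ therefore multiplies the mean of $B(B+1)\cdots(B+q-1)$ by $1+q\gamma_{lj}\le(1+\gamma_{lj})^q$. It follows that $E_\pi B_{kj}^q\le q!\,(b\rho)^q$, and so $E_\pi\exp\{B_{kj}/(2b\rho)\}\le2$. As $b\le(M+1)k$,

$$
\pi\{B_{kj}>2(M+1)k\rho y\}\le2e^{-y}.
$$

Take $k'=\lfloor k/2\rfloor$. Let $G$ be the event that $B_{kj}\le2(M+1)k\rho y$ for all $j$ throughout the $t$ cycles. For $k'<l\le k$ we have $a_{lj}\ge(a\wedge1)k/2$, and the corresponding sets $U_j$ have size at most $B_{kj}$. So on $G$, (2.5) holds with

$$
r=1+4(M+1)\rho y/(a\wedge1).
$$

Coupling with a stationary path gives $\Pr_s(G^c)\le d_k(t_0)+2m(nt+1)e^{-y}$. Thus

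$$
d_{\lfloor k/2\rfloor}(t_0+t)\le2d_k(t_0)+\zeta,\qquad\zeta=2m(nt+1)e^{-y}+2n\,\epsilon(t,r).
$$

We reach $k=0$ from $k=n$ in $H=1+\lfloor\log_2n\rfloor$ halvings, so $d(Ht)\le2n\zeta$.

Put $\ell=\log(n+1/a)$, $y=C_0\ell$ and $t=\lceil C_0r\ell^2\rceil$. Then $r$ and $t$ are at most $CC_0^2e^{C\ell}$, while $t/(6R)\ge C_0\ell/40$. For $C_0$ large, depending only on $m$ and $M$, we get $2n\zeta\le1/4$. Since $a\le M$, we have $Ht\le C\rho\ell^4/a$.

*Part (c).* Here $p_{lj}=1/m$. Drop $j$ from $a_{lj}$ and $\gamma_{lj}$. Since $l-1\le a_l\le l-1+M$, we have $\log\rho=(1-1/m)\log n+O(1)$.

Let $N_j=\#\{i>1:x_{ij}\le T_1\}$. We shall see below that, given $x^{(0,T_1]}$, the event that $\sigma_1=j$ and $T_1$ occurs only once has probability $v_j=a/\{m(a+N_j)\}$. Hence a stationary cycle changes $\sigma_1$ with probability

$$
\kappa=E\sum_{j\ne l}\frac{v_jv_l}{v_1+\dots+v_m}\le m^2E\min(v_1,v_2)\le m\,\pi(N_1=N_2=0)+2ma\,E\frac1{1+N_1}.
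$$

By (2.4),

$$
\pi(N_1=N_2=0)\le\prod_{l=2}^n\Big\{\frac2m\Big(1-\frac1{a_l}\Big)+\Big(1-\frac2m\Big)\Big(1-\frac1{a_l}\Big)^2\Big\}\le\prod_{l=2}^n(1-2\gamma_l+a_l^{-2})\le\frac C{\rho^2}.
$$

Next let $q=1-1/(2\log n)$ and $\psi(B)=\Gamma(B-q)/\Gamma(B)$. For $B\ge1$ we have $\psi(B)\ge1/B$ and $\psi(B+1)=(1-q/B)\psi(B)$. Arguing as in part (b) with $B_{11}=1+a+N_1$,

$$
E\frac1{B_{11}}\le\psi(1+a)\prod_{l=2}^n(1-q\gamma_l)\le\frac C{1-q}\,\rho^{-q}\le\frac{C\log n}\rho.
$$

Therefore $\kappa\le C(\rho^{-2}+a\rho^{-1}\log n)$. In stationarity, the values of $\sigma_1$ at times $0$ and $\tau$ differ with probability at least $1-1/m-1/4\ge1/4$. This probability is at most $\tau\kappa$, which proves (c).

*Details of the proof of Theorem 2.* If $T_i\in L$, row $i$ consists of stars before and after its update. Otherwise $L\subset(0,T_i)$. Then $x^L$ reveals whether $T_i$ occurs in another row, the masses $\beta_j(L)$, and the measures $\beta_j$ outside $L$. This proves Fact 4.

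By Fact 4, conditioning on the future of $x^L$ does not affect the draws that refine it to $x^{L'}$. Given the path of $x^L$, an update of a row deletes that row from $U_j$ if it is present, and reinserts it if its new entry lies in $L$. There are two cases in Fact 5.

*Case 1: $L=(0,T_k)$.* Color the members of $U_j$ by their entries in $x^{L'}$. The rows $i<k$ always consist of stars. The columns are therefore independent urn processes, with

$$
\xi=\alpha_j|_{(T_{k-1},T_k)}+\{\alpha_j(T_{k-1})+k-1\}\delta_*
$$

of mass $a_{kj}$. Each cycle is a round. Let $\Lambda_L$ be the product of the Pólya laws. Lemma 2(a) bounds the distance by $mne^{-t/r}\le\epsilon(t,r)$.

*Case 2: $L=(0,T_k]$.* The additional information in $x^{L'}$ is $\sigma_k$, together with the set of members of $U_{\sigma_k}$ whose entry is $T_k$. Give these members color 1 and the others color 0. While $\sigma_k=j$, the colors form an urn process with $\xi=\delta_1+a_{kj}\delta_0$.

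Let $\Lambda=\Lambda_L$ choose $\sigma_k=j$ with probability $p_{kj}$, and then choose the colors from the Pólya law. Let $O$ be the event that all colors are 0. Then

$$
\Lambda(\sigma_k=j,\ O)=\frac{p_{kj}a_{kj}}{a_{kj}+|U_j|}\ \propto\ \frac{\alpha_j'(T_k)}{a_{kj}+|U_j|},\qquad\Lambda(O)\ge\frac1r.
$$

So an update of row $k$ does nothing outside $O$, and on $O$ it draws from $\Lambda(\cdot\mid O)$. It is a conditional expectation for $\Lambda$. Between two such updates there is one round.

Let $u=\lfloor(t-1)/3\rfloor$, and number the first $3u+1$ updates of row $k$ as $0,\dots,3u$. Until one of them finds the process in $O$, the cause does not change and we have a plain urn process. At update $u$, that urn process is within $ne^{-u/r}$ of the Pólya law. If $f(\mathbf 0)=0$, Lemma 2(b) gives $\|Af\|^2\le(1-1/R)\|f\|^2$. Apply this to the density of the urn process killed on $O$. From the Pólya law, the chance of avoiding $O$ at updates $u,\dots,2u$ is then at most $e^{-u/(2R)}$. Thus $O$ is found by update $2u$, except with probability $(n+1)e^{-u/(2R)}$.

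Just after $O$ is found, the law is $\Lambda(\cdot\mid O)$. Write the density with respect to $\Lambda$ as $1+f$, so that $\|f\|^2\le r$ at that moment. After every update of row $k$, $f$ has mean zero and takes a single value $f_O$ on $O$. Averaging Lemma 2(b) over $j$ with weights $p_{kj}$ gives

$$
\|f\|^2\le E(f-f_O)^2\le R(\|f\|^2-\|Af\|^2).
$$

Each further round and update of row $k$ therefore multiplies $\|f\|^2$ by at most $1-1/R$. At least $u$ of these remain, and later operations cannot increase the distance. The final distance is at most

$$
(n+1+\sqrt r)e^{-u/(2R)}\le\epsilon(t,r),
$$

since $u\ge(t-3)/3$ and $R\ge3$. □

For mixed priors, Theorem 2 isolates the remaining source of slow convergence.

**COROLLARY 2.** *Consider a parallel system with mixed priors satisfying (A), and suppose that $a=\inf_{j,\theta}\alpha_{j\theta}(T_1)>0$. Let $\omega$ be the maximal correlation between $\theta$ and $x$ under $\pi$. There is a universal polynomial $K$ in $m$, $n$ and $1/a$ such that*

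$$
(1-\omega^2)/K\le1-\|P\|^2\le1-\omega^2.
$$

**PROOF.** If $f$ depends only on $\theta$, then $Pf=E(f\mid x)$. Hence $\|P\|\ge\omega$.

For fixed $\theta$, Theorem 2(a) shows that polynomially many sweeps of the rows reduce the worst-case distance to $1/16$. The resulting kernel minus its limit has norm at most $1/8$ on $L^\infty$ and at most 2 on $L^1$, and so at most $1/2$ on $L^2$. Lemma 1(a) then gives $E\operatorname{Var}(f\mid\theta)\le K_1\mathcal E(f)$, with $K_1$ polynomial. For $v=E(f\mid\theta)$,

$$
(1-\omega^2)\operatorname{Var}v\le E\operatorname{Var}(v\mid x)\le2E\operatorname{Var}(f\mid x)+2E\operatorname{Var}(f\mid\theta).
$$

Thus $(1-\omega^2)\operatorname{Var}f\le(3K_1+2)\mathcal E(f)$. The second inequality of Lemma 1(a) completes the proof. □

## 3. The exponential/gamma prior and the C-17 data

In their data analysis, DHL take $h_\theta(z)=\theta e^{-\theta z}$, a constant precision $M$, and a gamma prior on $\theta$. Given a column with $k$ distinct values, $\theta$ is again gamma. Its shape is increased by $k$, and its rate by the sum of those values.

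**PROPOSITION 2.** *Give every component a prior of this form.*

*(a) For every coherent system and every data set with distinct failure times, there is $\lambda>0$ such that $\|P^t(s,\cdot)-\pi\|_{TV}\le C(s)e^{-\lambda t}$ for every admissible state $s$.*

*(b) If some component is alive at the failure of system $n$, then $d(t)=1$ for all $t$.*

*(c) For a parallel system of order 2 with identical priors, there are $c>0$ and data sets of every size $n=4q$ for which $\tau\ge ce^n/n$ once $n$ is large.*

**PROOF.** (a) By Corollary 1, $\|P\|\le e^{-\lambda_0}$ for some $\lambda_0>0$. Move each distinct free value of $s$ by an independent uniform amount in $(-\varepsilon,\varepsilon)$. Here $\varepsilon\le\varepsilon_0(s)\le1$ is small enough to preserve all order relations within columns and with $0$ and the $T_i$. Draw $\theta$ given the perturbed array. The resulting law $\mu$ has $d\mu/d\pi\le C(s)\varepsilon^{-mn}$, so

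$$
\|\mu P^t-\pi\|_{TV}\le C(s)\varepsilon^{-mn/2}e^{-\lambda_0t}.
$$

Run the chains from $s$ and from $\mu$ with the same causes, the same copied rows and the same fresh values. This is possible as long as their parameters agree. The gamma laws in the two chains have equal shapes, and their rates are bounded below and differ by at most $n\varepsilon$. So the parameters can be made to agree for $t$ cycles, except with probability $C\varepsilon t$.

The two states then coincide, unless the perturbed chain has an entry within $\varepsilon$ of an initial free value. By (2.1) and $\theta e^{-\theta z}\le1/z$, that set of states has $\pi$-probability at most $C(s)\varepsilon$. Hence

$$
\|P^t(s,\cdot)-\pi\|_{TV}\le C(s)\{\varepsilon(1+t)+\varepsilon^{-mn/2}e^{-\lambda_0t}\}.
$$

Take $\varepsilon=\varepsilon_0(s)e^{-\lambda_0t/(mn)}$ and $\lambda=\lambda_0/(2mn)$.

(b) Let $j\notin D_n$. Start with all entries above $T_n$ in column $j$ equal to $L$, and let $L\to\infty$. There is always such an entry, namely $x_{nj}$. We claim that after any fixed number of updates, the smallest such entry tends to infinity in probability. Indeed, if this holds before $\theta_j$ is drawn, then $\theta_j\to0$ in probability. A new entry above $T_n$ is either a copy of an old one, or some $T_i$ plus an exponential variable of rate $\theta_j$. The claim follows by induction, and it gives $d(t)=1$.

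(c) Take $2q$ early failure times in $[1,2]$ and $2q$ late ones in $[L,2L]$, where $L=\{2(M+1)e^5\}^4$. Summing (2.1) row by row, as before (2.4), shows that $(\theta,\sigma)$ has density with respect to the prior proportional to

$$
\prod_{k=1}^nh_{\theta_{\sigma_k}}(T_k)\ \prod_{k=1}^n\{MH_{\theta_{3-\sigma_k}}(T_k)+k-1\}.
$$

The second product lies between $M(1-e^{-\theta_1\wedge\theta_2})(n-1)!$ and $M(M+1)^n(n-1)!$.

Let $S$ be the number of early failures caused by component 1. If $S=q$, one component causes $q$ early failures and $k\ge q$ late ones. Its contribution to the first product is at most $(\theta e^{-\theta L/2})^{q+k}\le L^{-(q+k)}$. The other component contributes at most $L^{-(2q-k)}$. So the first product is at most $L^{-3q}$.

In contrast, assign all early failures to component 1 and all late ones to component 2. For $\theta_1\in[1,2]$ and $\theta_2\in[1/L,2/L]$, the first product is at least $e^{-4n}L^{-2q}$. There are at most $2^n$ cause vectors, so

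$$
\pi(S=q)\le C\{2(M+1)e^4\}^nL^{-q}=Ce^{-n},
$$

with $C$ depending only on the prior.

By symmetry, $\pi(S>q)=\pi(S<q)\to1/2$. A stationary chain therefore passes from $\{S>q\}$ to $\{S<q\}$ within $\tau$ cycles with probability at least $1/8-o(1)$. A row update changes $S$ by at most one, so this probability is at most $n\tau\,\pi(S=q)$. □

The prior in part (c) satisfies the hypotheses of DHL's theorem. Under those hypotheses alone, the exponent $\lambda$ of that theorem can therefore be exponentially small in $n$.

The C-17 fuel quantity computer data also contain systems that had not failed, whose entries are known only to lie in intervals. The proof of Theorem 1(a) applies to such rows. One replaces $T_1$ and $T_n$, in the definition of $J$, by the smallest and largest positive finite numbers among the failure times and interval endpoints. Any interval that meets $J$ then contains it, which is all that the proof requires.

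The cluster-moving step that DHL append to each cycle is one more conditional expectation, so it cannot increase $\|P\|$. Both versions of their sampler are therefore geometrically ergodic on the C-17 data, with the priors they used.
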